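# Up-peak elevator dispatching: arrival order and the size of linear formulations

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider the static elevator dispatching problem in up-peak traffic with $n$ passengers, $n$ identical uncapacitated elevators and no time windows. Its feasible solutions are the partitions of the passengers, in whatever order they arrive. We ask how its polytope depends on that order. Two passengers *cross* if the one who arrives first has the lower destination. Let $k$ be the number of passengers who cross someone. We prove that, for every arrival order, the extension complexity of the polytope is at least $2^{\Omega(k)}$ and at most $2^{O(k\log k)}n^2$. Neither exponent can be improved: in particular, some instances with two destination floors and $n\le k^3$ require size $2^{\Omega(k\log k)}$. Nevertheless, polynomially bounded integer arc costs can be minimized in randomized time $4^kn^{O(1)}$. On a class of orders closed under deleting passengers, minimizing arbitrary arc costs is polynomial if $k$ is bounded and NP-hard otherwise.

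**Keywords** Elevator dispatching problem · Up-peak traffic · Extended formulations · Exact matching

**Mathematics Subject Classification** 90B06 · 90C27 · 90C57 · 68Q17

## 1 Introduction

This paper determines how the order in which passengers reach the lobby affects the size of linear descriptions of the up-peak elevator dispatching polytope. We use the arc formulation of the elevator dispatching problem (EDP) given by Ruokokoski et al. (2015). There, passengers enter a car in order of arrival and leave it in order of destination, with ties resolved on a last-in first-out basis.

Ruokokoski et al. analyze a down-peak polytope. For comparison they show that an up-peak case has only a Bell number of solutions, and they regard up-peak as the less challenging pattern for polyhedral analysis. In their up-peak case, however, the passengers arrive in decreasing order of destination. Every other arrival order gives the same number of solutions, but it gives different routes. For which orders, then, is the up-peak polytope simple?

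Husgafvel (2016) studies three up-peak polytopes that differ in the number or the capacity of the elevators, and Ruokokoski et al. (2016) study an assignment formulation of the EDP. We know of no earlier work on how the arrival order affects the size of formulations.

The answer is governed by the number $k$ of passengers involved in a violation of the last-in first-out order. With $n$ uncapacitated elevators and no time windows, we prove for *every* arrival order that

$$2^{\Omega(k)}\le \operatorname{xc}(P)\le 2^{O(k\log k)}n^2, \tag{1}$$

where $P$ is the polytope and $\operatorname{xc}$ denotes extension complexity. We also show that both ends of this range occur. The hardness results concern the polytope and arbitrary arc costs. We make no claim about the particular objective of average waiting time.

Our lower bounds build on work on matchings. Rothvoss (2017) proved that the perfect matching polytope has exponential extension complexity. Jia et al. (2023) did the same for bipartite perfect matchings with a prescribed number $t$ of red edges. In terms of $t$ their bound is $2^{\Omega(t)}$. To show that the right side of (1) is attained we need the stronger bound $2^{\Omega(t\log t)}$ on graphs of size polynomial in $t$, and we prove it here.

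Section 2 defines the polytope. Section 3 gives formulations and algorithms. Section 4 proves the lower bound for every order and the complexity dichotomy. Section 5 shows that the upper bound is tight, and Sect. 6 concludes.

## 2 The up-peak polytope

### 2.1 Notation and definitions

The passengers $[n]=\{1,\dots,n\}$ are indexed in order of arrival. All wait at floor 1, and passenger $i$ travels to floor $d_i\ge2$. The pickup vertex of this passenger is $i$, and the delivery vertex is written $\bar i$. Routes start at the depot $+0$ and end at the depot $0$. As in Ruokokoski et al. (2015, Sect. 4.1), there are $n$ symmetrical elevators of unlimited capacity, no request is fixed, and the time windows are relaxed.

The boarding constraints of the EDP forbid an uncapacitated elevator to load at the lobby twice. An elevator in use therefore serves a nonempty set $B\subseteq[n]$, called a *block*, in one trip. Its route visits $+0$, then the pickups of $B$ in increasing order, then the deliveries of $B$ by increasing floor, and finally $0$. Deliveries at the same floor are made in decreasing order of index.

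Let $\chi(B)$ be the characteristic vector of the arcs of this route. The *up-peak polytope* is

$$P=\operatorname{conv}\Big\{\sum_{B\in\Pi}\chi(B)\;\Big|\;\Pi\text{ is a partition of }[n]\Big\}.$$

It is the projection of the EDP polyhedron onto the routing variables $x_{ij}$.

Passengers $i<j$ *cross* if $d_i<d_j$, that is, if $i$ would both enter and leave a common car before $j$. The crossing pairs are the edges of the *crossing graph*. A passenger who crosses nobody is *free*, and the others are *crossing*. We write $k$ for the number of crossing passengers.

**Example 1** The destinations $(3,\dots,3,2)$ give $k=0$. If the passenger for floor 2 arrives first instead, the destinations are $(2,3,\dots,3)$ and $k=n$.

### 2.2 Extended formulations

The *extension complexity* $\operatorname{xc}(Q)$ of a polytope $Q$ is the least number of facets of a polytope that maps affinely onto $Q$. It does not increase on passing to a face or an affine image. We use three known results.

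- **(F1)** $\operatorname{xc}(\operatorname{conv}\bigcup_iQ_i)\le\sum_i(\operatorname{xc}(Q_i)+1)$ (Balas 1998).
- **(F2)** For even $p$, the perfect matching polytope of the complete graph on $p$ vertices has extension complexity $2^{\Omega(p)}$ (Rothvoss 2017).
- **(F3)** A matrix that records the slacks of valid inequalities for $Q$ at vertices of $Q$ is a sum of at most $\operatorname{xc}(Q)+1$ nonnegative matrices of rank one. This follows from Yannakakis's theorem; see Göös et al. (2018, Fact 2).

## 3 Formulations and algorithms

Cut the sequence $1,\dots,n$ at every gap that no crossing pair spans, and call the resulting intervals $G_1,\dots,G_g$ *groups*. If $i$ is free and $h<i<j$, then $d_h\ge d_i\ge d_j$. Hence every free passenger forms a group alone. Let $\operatorname{Bell}(s)$ be the number of partitions of an $s$-element set.

**Theorem 1** *We have $\operatorname{xc}(P)\le3^n$ and*

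$$\operatorname{xc}(P)\le(n+1)^2\prod_{j=1}^g\operatorname{Bell}(|G_j|)\le(n+1)^2\operatorname{Bell}(k).$$

*A linear function can be minimized over $P$ by solving at most $\operatorname{Bell}(k)$ bipartite matching problems.*

*Proof* Consider unit flows from $\emptyset$ to $[n]$ in the digraph with an arc $(S,S')$ for all $S\subsetneq S'\subseteq[n]$. This digraph has fewer than $3^n$ arcs. Mapping $(S,S')$ to $\chi(S'\setminus S)$ maps the flow polytope onto $P$, which gives the first bound.

Next let a block $B$ meet the groups in nonempty *pieces* $B_1,\dots,B_s$, listed in order of arrival. Its route picks up the pieces in this order and delivers them in the reverse order. Therefore

$$\chi(B)=\sum_{h=1}^s\chi(B_h)+\sum_{h=1}^{s-1}\big(\chi(B_h\cup B_{h+1})-\chi(B_h)-\chi(B_{h+1})\big). \tag{2}$$

Fix a partition of every group into pieces. Form a bipartite graph on two copies of the pieces, joining the left copy of each piece to the right copies of all pieces in later groups. Solutions with the given pieces correspond to matchings in this graph. By (2), their convex hull is an affine image of the matching polytope, which has at most $\binom n2+2n$ facets.

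There are $\prod_j\operatorname{Bell}(|G_j|)\le\operatorname{Bell}(k)$ choices of pieces. This gives the algorithm, and (F1) gives the bound. □

**Remark 1** For $k=0$ the argument is the classical correspondence between chain partitions and bipartite matchings (Fulkerson 1956). This covers the up-peak case of Ruokokoski et al. (2015).

For small costs the enumeration can be avoided. We combine the determinant method for weighted matchings (see Mulmuley et al. 1987) with variables of square zero, in the spirit of Koutis (2008).

**Theorem 2** *For integer arc costs of absolute value at most $C$, the minimum cost over $P$ can be computed in time $4^k(nC)^{O(1)}$ with error probability at most $1/4$.*

*Proof* Describe a block with free passengers $i_1<\dots<i_s$ by the *links*

$$(*,W_0,i_1),\ (i_1,W_1,i_2),\ \dots,\ (i_s,W_s,*).$$

Here $W_h$ is the set of crossing passengers of the block who arrive between the two ends of the link. A block without free passengers is a single link $(*,W,*)$ with $W\neq\emptyset$. Solutions correspond to sets of links in which every free passenger is once a left end and once a right end, and every crossing passenger occurs once.

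Cut a route at the pickups and deliveries of its free passengers. Each resulting subpath is determined by one link. Thus the cost of a solution is a sum of link costs $c(\ell)$.

Take an indeterminate $X$, an indeterminate $\xi_\ell$ for each link, and commuting variables $z_i$ with $z_i^2=0$ for the crossing passengers. A link $\ell$ with set $W$ has weight $w(\ell)=\xi_\ell X^{c(\ell)}\prod_{i\in W}z_i$. Define matrices indexed by the free passengers by

$$A_{ij}=\sum_Ww(i,W,j),\qquad D_{ii}=\sum_Ww(i,W,*),\qquad D'_{jj}=\sum_Ww(*,W,j),$$

where $A_{ij}=0$ for $i\ge j$ and $D,D'$ are diagonal. Let $\Theta$ be a matrix of new indeterminates, and consider

$$\det\begin{pmatrix}A&D\\D'&\Theta\end{pmatrix}\prod_{W\ne\emptyset}\big(1+w(*,W,*)\big).$$

A term containing all the $z_i$ consists of the links of a solution and some entries of $\Theta$. Every solution occurs, and distinct terms have distinct monomials in $\xi$ and $\Theta$. So the optimum is the least exponent of $X$ in the coefficient of $\prod_iz_i$.

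The coefficient of that power of $X$ has degree at most $2n$ in $\xi$ and $\Theta$. By the Schwartz–Zippel lemma, it remains nonzero with probability at least $3/4$ after a random substitution from a prime field of size between $8n$ and $16n$.

After substitution, a ring element is a list of $2^k$ Laurent polynomials in $X$, with exponents bounded by $(nC)^{O(1)}$. The determinant takes polynomially many ring operations without division (Berkowitz 1984), each requiring $O(4^k)$ polynomial operations. Each of the fewer than $2^k$ remaining factors requires $O(2^k)$ polynomial operations. □

## 4 Polyhedral analysis for an arbitrary arrival order

### 4.1 Switch systems

A *switch system* consists of a set of *terminals* and a set of *switches*. Each switch $v$ has three lists $\mathcal A_v,\mathcal B_v,\mathcal C_v$ of terminals. In a *solution*, each switch is either

- *on*, and takes one terminal from $\mathcal A_v$ and one from $\mathcal B_v$; or
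- *off*, and takes one terminal from $\mathcal C_v$.

Every terminal must be taken exactly once. The polytope of the system is the convex hull of the vectors $(y^A_{v\tau},y^B_{v\tau},y^C_{v\tau})$ that indicate these choices.

The next lemma says that every small switch system occurs in $P$, however the crossings are arranged.

**Lemma 1** *Let a switch system have at most $r$ switches and at most $r$ terminals, and let $k\ge25r$. Then $P$ has a possibly empty face $F$ that maps linearly onto the polytope of the system. Moreover, one can compute in polynomial time an affine function, with integer coefficients bounded by $n^{O(1)}$, that is nonnegative on $P$ and vanishes exactly on $F$.*

*Proof* We represent terminals and switches by passengers. We first define a face $F_0$ by fixing some arc variables to 0 or 1. The passengers that are not used are made to form one block, by fixing the arcs of their route to 1. For each terminal $\tau$ we fix $x_{+0,\tau}=1$ and $x_{\tau\bar\tau}=0$, so that $\tau$ boards first and does not ride alone. To restrict the predecessors of a pickup means to fix all other arcs into it to 0.

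Take a maximal matching in the crossing graph. There are two cases.

*(1) The matching has at least $2r$ edges.* Sort these edges by their earlier passenger. Choose the terminals among the earlier passengers of the first $r$ edges. Give each switch $v$ one of the next $r$ edges, say $a_v<b_v$. Every terminal then arrives before every $a_v$.

Allow only terminals as predecessors of $a_v$, and only terminals or $a_v$ as predecessors of $b_v$. On the passengers used, the vertices of $F_0$ are exactly the partitions into blocks of the forms $\{\tau,a_v\}$, $\{\tau,b_v\}$ and $\{\tau,a_v,b_v\}$.

We claim that the indicators of these blocks are linear on $F_0$. Write $a=a_v$ and $b=b_v$. Since $a$ and $b$ cross, the route of $\{\tau,a,b\}$ ends in one of

$$b,\bar\tau,\bar a,\bar b,0;\qquad b,\bar a,\bar\tau,\bar b,0;\qquad b,\bar a,\bar b,\bar\tau,0.$$

Let $e$ be the arc $(b,\bar\tau)$, $(\bar\tau,\bar b)$ or $(\bar b,\bar\tau)$, respectively. The only other permitted route through $e$ is that of $\{\tau,b\}$, and that route does contain $e$. Hence the indicators of $\{\tau,b\}$, $\{\tau,a,b\}$ and $\{\tau,a\}$ are

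$$y^B_{v\tau}=x_{\tau b},\qquad y^C_{v\tau}=x_e-x_{\tau b},\qquad y^A_{v\tau}=x_{\tau a}-y^C_{v\tau}.$$

These are nonnegative on $F_0$. Setting to zero those that the lists do not allow gives $F$.

*(2) The matching has fewer than $2r$ edges.* Call its endpoints *centers*; there are fewer than $4r$ of them. More than $21r$ other passengers are crossing. No two of them cross, and each crosses a center. Choose the terminals among the earliest $r$ of them. Assign each of the later ones, more than $20r$ in all, as a *leaf* to a center that it crosses.

A center arrives either before all its leaves or after all of them, since otherwise two leaves would cross. A center with $d$ leaves can host $p$ switches whenever $4p+1\le d$, so it can host at least $d/4-1$. Together the centers can host more than $5r-4r=r$ switches. Distribute the switches among them.

Let a center $z$ host $p\ge1$ switches. Name $4p+1$ of its leaves, in order of arrival,

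$$g_0,\ a_1,b_1,c_1,g_1,\ \dots,\ a_p,b_p,c_p,g_p.$$

We use a chain of two-way branches, as in Even et al. (1976). Allow the following predecessors.

| Pickup | Permitted predecessors |
|---|---|
| $a_v$, $c_v$ | $g_{v-1}$ or a terminal |
| $b_v$ | $a_v$ or a terminal |
| $g_v$, $v\ge1$ | $b_v$ or $c_v$ |

If $z$ arrives before its leaves, fix the arcs $(+0,z)$, $(z,g_0)$ and $(\bar z,\bar g_p)$ to 1. Otherwise fix $(+0,g_0)$, $(g_p,z)$ and $(\bar g_0,\bar z)$ to 1. In both cases $z$, $g_0$ and $g_p$ lie in one block. That block consists of $z$, all the $g_v$, and for each $v$ either $c_v$ or both $a_v$ and $b_v$. Conversely, the route of any such block contains the three fixed arcs, because the leaves alight in reverse order and $z$ crosses all of them.

It follows that $x_{a_vb_v}-x_{g_{v-1}a_v}\ge0$ on $F_0$. Require equality for every switch. Then each passenger of switch $v$ outside the center's block rides with one terminal and nobody else. These passengers are either $a_v$ and $b_v$, or only $c_v$. Put

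$$y^A_{v\tau}=x_{\tau a_v},\qquad y^B_{v\tau}=x_{\tau b_v},\qquad y^C_{v\tau}=x_{\tau c_v},$$

and set to zero those that the lists do not allow. This gives $F$.

In both cases $F_0$ is the zero set in $P$ of a sum $\phi$ of terms $x_e$ and $1-x_e$. The face $F$ is the zero set in $F_0$ of a linear function $\psi$ that is nonnegative on $F_0$ and has polynomially bounded integer coefficients. If $\|\psi\|_1$ is the sum of their absolute values, then $(1+\|\psi\|_1)\phi+\psi$ is the required function. □

### 4.2 Lower bounds

**Theorem 3** *For every arrival order, $\operatorname{xc}(P)\ge2^{\Omega(k)}$, with an absolute constant in the exponent.*

*Proof* We may assume that $k$ is large. Let $p$ be the largest even integer with $3p/2\le k/25$. Take switches $1,\dots,p$, terminals $1,\dots,p$, and $p/2$ dummy terminals. Let $\mathcal A_v=[p]\setminus\{v\}$ and $\mathcal B_v=\{v\}$, and let $\mathcal C_v$ consist of the dummies.

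In a solution, the pairs taken by the switches that are on form a perfect matching of $[p]$. Every perfect matching arises, by turning on one end of each edge and giving the dummies to the other ends. So the map with coordinates $y^A_{uv}+y^A_{vu}$ sends the polytope of the system onto the perfect matching polytope. Apply Lemma 1 and (F2). □

**Corollary 1** *If the destinations are distinct and the arrival order is uniformly random, then $\operatorname{xc}(P)=2^{\Theta(n)}$ with probability $1-O(1/n)$. In Example 1, moving one passenger changes $\operatorname{xc}(P)$ from $O(n^2)$ to $2^{\Theta(n)}$.*

*Proof* Passenger $i$ is free with probability $(i-1)!(n-i)!/n!$, and these probabilities sum to $O(1/n)$. Apply Theorems 1 and 3. □

**Remark 2** The solutions in Lemma 1 use at most $2r+1$ elevators. With only $m$ elevators the lower bound $2^{\Omega(\min\{k,m\})}$ therefore still holds.

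**Remark 3** A preprint of OpenAI (2026) gives the analogue of (F2) for semidefinite lifts. Given that result, the same proof extends Theorem 3 to semidefinite formulations.

Identify two instances if their passengers alight in the same order. A class of instances is *hereditary* if it is closed under deleting passengers.

**Theorem 4** *Fix a hereditary class. If $k$ is bounded on the class, then $\operatorname{xc}(P)=O(n^2)$ and linear optimization over $P$ is polynomial. Otherwise linear optimization is strongly NP-hard on the class. In that case, under the randomized exponential time hypothesis, the factor $4^k$ in Theorem 2 cannot be replaced by $2^{o(k)}$ on the class.*

*Proof* The first statement follows from Theorem 1. Suppose that $k$ is unbounded.

We first show that members with large $k$ can be constructed. The crossing graphs contain arbitrarily large matchings or arbitrarily large stars. List the edges of such a subgraph as $(a_1,b_1),(a_2,b_2),\dots$, where in a star every $a_h$ is the center. Color each pair $h<h'$ by the relative arrival and alighting orders of $a_h,b_h,a_{h'},b_{h'}$. There are finitely many colors, so by Ramsey's theorem one color admits monochromatic lists of every length $s$. This color and $s$ determine an instance. It belongs to the class, is computable in time polynomial in $s$, and has $s\le k=n\le2s$.

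Now take a 3-SAT formula of length $\ell$. Form an exact cover instance whose elements are the variables, the clauses and the literal occurrences. Its sets are of three kinds: a variable with all its positive occurrences, a variable with all its negative occurrences, and a clause with a nonempty subset of its occurrences. Exact covers correspond to satisfying assignments, with the variable sets covering the false occurrences. The sets have total size $O(\ell)$.

Make the elements terminals. For each set $\{e_1,\dots,e_d\}$ add terminals $w_1,\dots,w_d$ and $d$ switches with

$$\mathcal A_h=\{e_h\},\qquad\mathcal B_h=\{w_h\},\qquad\mathcal C_h=\{w_{h+1}\},$$

where $w_{d+1}=w_1$. The terminals $w_h$ are each taken exactly once if and only if these switches are all on or all off. So the system has a solution exactly when the formula is satisfiable.

By Lemma 1, this is decided by one linear optimization, with polynomially bounded costs, over a member of the class with $n=k=O(\ell)$. This proves strong NP-hardness. The last claim follows because the hypothesis excludes time $2^{o(\ell)}$ for 3-SAT (Impagliazzo et al. 2001). □

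## 5 Tightness of the upper bound

Corollary 1 shows that the lower bound in (1) is attained. Theorem 2 might suggest that size $2^{O(k)}n^{O(1)}$ always suffices. We show that it does not.

### 5.1 Description of the case studied

Let $t\equiv3\pmod4$ be large and put $M=t^2$. Four sets of passengers arrive one after another:

1. a set $E$, for floor 3;
2. passengers $\alpha_1,\dots,\alpha_t$, for floor 2;
3. passengers $\beta_1,\dots,\beta_t$, for floor 3;
4. a set $L$, for floor 2.

Only the $\alpha_v$ and $\beta_j$ are crossing, so $k=2t$.

The set $E\cup L$ is divided into $t$ *cells*. Cell $v$ contains sets $A_v\subseteq E$ and $B_v\subseteq L$, each of size $2M$. For every $j\in[t]\setminus\{v\}$ it also contains $p_{vj},p'_{vj}\in E$ and $q_{vj},q'_{vj}\in L$. Thus $n=4t^3+4t^2-2t\le k^3$.

A *pair* is a block $\{p,q\}$ with $p\in E$ and $q\in L$. A *quadruple* is a block $\{p_{vj},\alpha_v,\beta_j,q_{vj}\}$. Their routes are

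$$(+0,p,q,\bar q,\bar p,0)\quad\text{and}\quad(+0,p_{vj},\alpha_v,\beta_j,q_{vj},\bar q_{vj},\bar\alpha_v,\bar\beta_j,\bar p_{vj},0).$$

Let $F$ be the face of $P$ on which all arcs outside these routes vanish. A route in $F$ has the pickups $p,q$ or $p,\alpha_v,\beta_j,q$. In the second case the arcs $(p,\alpha_v)$ and $(\bar\beta_j,\bar p)$ force $p=p_{vj}$, and the arcs $(\beta_j,q)$ and $(\bar q,\bar\alpha_v)$ force $q=q_{vj}$. Hence the vertices of $F$ are the partitions into $t$ quadruples and some pairs.

A *coloring* of cell $v$ gives color 1 to half of $A_v$ and half of $B_v$, and color 0 to the other halves. It also chooses bits $z_j$ for $j\ne v$, exactly half of which equal 1. Then $p_{vj},q'_{vj}$ receive color $z_j$, and $p'_{vj},q_{vj}$ receive color $1-z_j$. Let $\mathcal U_v$ be the set of colorings and put $\mathcal U=\prod_v\mathcal U_v$.

Under any $u\in\mathcal U$, an even number of passengers have color 1. Each quadruple contains exactly one of them, and $t$ is odd. Therefore

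$$\sum_{p\in E,\ q\in L:\ u(p)\ne u(q)}x_{pq}\ge1 \tag{3}$$

is valid for $F$. These are parity inequalities of the kind introduced by Jia et al. (2023).

A *wiring* of cell $v$ consists of distinct passengers $a_{v1},\dots,a_{vt}\in A_v$, distinct passengers $b_{v1},\dots,b_{vt}\in B_v$, a bijection between the rest of $A_v$ and the rest of $B_v$, and a *pointer* $j(v)\in[t]\setminus\{v\}$. Let $\mathcal Y_v$ be the set of wirings and put $\mathcal Y=\prod_v\mathcal Y_v$.

Call $y\in\mathcal Y$ *proper* if its pointers are distinct. A proper $y$ defines a vertex of $F$. For each $v$, with $j=j(v)$, its blocks are:

- the quadruple $\{p_{vj},\alpha_v,\beta_j,q_{vj}\}$;
- the pairs $\{a_{vv},q'_{vj}\}$ and $\{p'_{vj},b_{vv}\}$;
- the pairs $\{p_{vh},q'_{vh}\}$ and $\{p'_{vh},q_{vh}\}$ for $h\ne v,j$;
- the pairs $\{a_{vw},b_{wv}\}$ for $w\ne v$;
- the pairs of the bijection.

Let $\Delta(u,y)$ be the slack of (3) at this vertex, and put $\Delta(u,y)=0$ if $y$ is not proper. Then $0\le\Delta\le n$.

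### 5.2 Distributions with prescribed slack

Write $\mu$ for the uniform probability measure on any finite set. A *coupling* is a distribution $K$ on a product of two finite sets with uniform marginals. It is *$\lambda$-mixing* if its conditional expectation operator has norm at most $\lambda$ on functions of mean zero. Equivalently, the Markov chain that moves to the other side and back according to $K$ has second eigenvalue at most $\lambda^2$.

Singular values multiply under tensor products, so a product of $\lambda$-mixing couplings is $\lambda$-mixing. For all sets $S,T$, a $\lambda$-mixing coupling satisfies

$$|K(S\times T)-\mu(S)\mu(T)|\le\lambda\sqrt{\mu(S)\mu(T)}. \tag{4}$$

For $v,s\in[t]$, let $K_{v,s}$ be uniform on those elements of $\mathcal U_v\times\mathcal Y_v$ in which the bijection preserves colors and the following table holds.

| | The $a_{vw}$ of color 1 | The $b_{vw}$ of color 1 | $z_{j(v)}$ |
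|---|---|---|---|
| $s>v$ | only $a_{vs}$ | only $b_{vv}$ | 0 |
| $s<v$ | only $a_{vv}$ | only $b_{vs}$ | 1 |
| $s=v$ | none | none | 0 |

This distribution is invariant under permutations of $A_v$, of $B_v$, and of the indices of the bits together with the pointer. So its marginals are uniform.

For an involution $\sigma$ of $[t]$, or of a subset of $[t]$, put $K_\sigma=\bigotimes_vK_{v,\sigma(v)}$. Let $\pi_\ell$ be the average of $K_\sigma$ over the involutions of $[t]$ with exactly $\ell$ fixed points.

**Lemma 2** *If $(u,y)$ lies in the support of $\pi_\ell$ and $y$ is proper, then $\Delta(u,y)=\ell-1$.*

*Proof* Let $(u,y)$ lie in the support of $K_\sigma$. For $w\ne v$, each of $a_{vw}$ and $b_{wv}$ has color 1 exactly when $w=\sigma(v)>v$. By the table, $\{a_{vv},q'_{vj}\}$ is always monochromatic, and $\{p'_{vj},b_{vv}\}$ is monochromatic exactly when $\sigma(v)\ne v$. All remaining pairs are monochromatic by definition. So the left side of (3) counts the fixed points of $\sigma$. □

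**Lemma 3** *For large $t$, every $K_{v,s}$ is $t^{-1/15}$-mixing.*

*Proof* The coupling is a product of two couplings. The first couples the bits with the pointer. The corresponding chain on pointers stays put with probability $2/(t-1)$ and otherwise moves to a uniformly chosen other pointer. Its second eigenvalue is $1/(t-2)$.

The second couples the two $M$-element sets of color 1, $U\subseteq A_v$ and $V\subseteq B_v$, with the rest of the wiring. Consider a step $(U,V)\to(U',V')$ of its chain. Let $i\in\{0,1\}$ be the number of passengers $a_{vw}$ of color 1. Given the wiring, the new coloring selects $M-i$ of the $2M-t$ pairs of the bijection uniformly. Hence

$$|U\cap U'|=|V\cap V'|=w,$$

where $w-i$ is hypergeometric and $\mathbb Ew=M/2+O(t)$. Given $w$, the pair $(U',V')$ is by symmetry uniform subject to these two equations. The chain is therefore $\mathbb E[\Gamma_w\otimes\Gamma_w]$, where $\Gamma_w$ moves an $M$-subset of a $2M$-set to a uniform $M$-subset meeting it in $w$ elements.

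The matrix $\Gamma_w$ is symmetric and stochastic, and

$$\operatorname{tr}\Gamma_w^2=\frac1{h(w)},\qquad h(w)=\binom Mw^2\Big/\binom{2M}M.$$

It acts as a scalar on each eigenspace of the Johnson scheme. The nontrivial eigenspaces have dimensions $\binom{2M}j-\binom{2M}{j-1}\ge2M-1$, for $1\le j\le M$. So on functions of mean zero, both $\Gamma_w$ and $\Gamma_w\otimes\Gamma_w$ have norm at most $\min\{1,((2M-1)h(w))^{-1/2}\}$.

If $|w-M/2|\le\frac14\sqrt{M\ln M}$, Stirling's formula gives

$$h(w)=\frac{2+o(1)}{\sqrt{\pi M}}\exp\!\big(-4(w-M/2)^2/M\big)\ge M^{-3/4},$$

and the norm is at most $M^{-1/8}$. Any other $w$ deviates from its mean by at least $\frac15\sqrt{M\ln M}$, since $t=\sqrt M$. By the inequality of Hoeffding (1963), this has probability at most $2M^{-2/25}$. The second eigenvalue is thus at most $M^{-1/8}+2M^{-2/25}\le t^{-2/15}$ for large $t$. □

### 5.3 A bound for rectangles

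A *rectangle* is a set $R=\mathcal S\times\mathcal T\subseteq\mathcal U\times\mathcal Y$. Following Rothvoss (2017), we show that a large rectangle without entries of slack zero puts too much weight on entries of large slack. Comparing one, three and seven violations by means of the Fano plane is an idea of Göös et al. (2018). Revealing one side of each coordinate is a device from lower bounds for set disjointness (Razborov 1992; Bar-Yossef et al. 2004).

What we need beyond these arguments is a factor $\ln(1/\lambda)$ in the exponent. We obtain it by working with fibers whose density is only a small power of $\lambda$.

**Lemma 4** *Let $c=10^{-5}$, and suppose that all $K_{v,s}$ are $\lambda$-mixing, where $\lambda>0$ is below a suitable absolute constant. If a rectangle $R$ satisfies $\pi_1(R)=0$ and $\pi_3(R)\ge\lambda^{ct}$, then $\pi_7(R)\ge4\pi_3(R)$.*

*Proof* Put $\varepsilon=\lambda^{1/12}$.

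*(1) Reduction to seven cells.* Choose $\sigma$ uniformly among the involutions with seven fixed points, and let $J$ be its set of fixed points. Label $J$ by the points of the Fano plane, uniformly at random. For each line $H$, fix in advance a pairing of the four labels off $H$. This gives an involution $\tau_H$ of $J$ whose set of fixed points is $H$. Let $\sigma_H$ agree with $\tau_H$ on $J$ and with $\sigma$ elsewhere. It is uniform among the involutions with three fixed points.

For each $v\notin J$, draw $(u_v,y_v)$ from $K_{v,\sigma(v)}$, and toss a fair coin to reveal either $u_v$ or $y_v$. Let $\omega$ consist of $\sigma$, the labels, the coins and the revealed values. Define

$$f(u_J)=\Pr[(u_J,u_{[t]\setminus J})\in\mathcal S\mid\omega],\qquad g(y_J)=\Pr[(y_J,y_{[t]\setminus J})\in\mathcal T\mid\omega].$$

The hidden values are independent given $\omega$. Hence, for given $\omega,u_J,y_J$, the probability of $R$ is $f(u_J)g(y_J)$.

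Draw independent uniform numbers $\theta,\theta'\in[0,1]$, and put $S=\{f>\theta\}$ and $T=\{g>\theta'\}$. With $\mathrm{id}$ denoting the identity on $J$, we have

$$\pi_7(R)=\mathbb E\,K_{\mathrm{id}}(S\times T),\qquad\pi_3(R)=\mathbb E\,K_{\tau_H}(S\times T). \tag{5}$$

Since $\pi_1(R)=0$, almost surely $K_\tau(S\times T)=0$ for every involution $\tau$ of $J$ with one fixed point.

For $I\subset J$, let $S(u_I)$ be the fiber of $S$ over $u_I$, and define $T(y_I)$ likewise. Let $R_H$ be the set of $(u_J,y_J)\in S\times T$ such that both $S(u_H)$ and $T(y_H)$ have measure at least $\varepsilon^3$. Parts (2) and (3) prove that

$$\mathbb E\,K_{\tau_H}(R_H)\ge0.9\,\pi_3(R)\quad\text{for every line }H. \tag{6}$$

*(2) An entropy estimate.* Fix a line $H$ and put $D=J\setminus H$. Extend the experiment by drawing $(u_J,y_J)$ from $K_{\tau_H}$ and tossing coins on $D$ as well. Let $\nu$ be the resulting law conditioned on $(u,y)\in R$. Define

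$$\bar f=\mathbb E[f(u_J)\mid\omega,u_H,y_J],\qquad\rho=f(u_J)/\bar f,$$

where the expectation is taken in the unconditioned law.

Let $\Omega$ consist of $\sigma_H$, $u_H$, $y_H$, and the coins and revealed values outside $H$. In the unconditioned law, the hidden values outside $H$ are independent given $\Omega$. By the chain rule, the relative entropy of their conditional law under $\nu$ with respect to this product law has $\nu$-expectation at most $\ln(1/\pi_3(R))$.

Split the 2-cycles of $\sigma_H$ into $(t-3)/4$ sets of two. Relative entropy with respect to a product law is superadditive over these sets. Given $\sigma_H$, the labels are independent of $\Omega$ and of the hidden values, also under $\nu$, and $D$ is a uniformly chosen union of two 2-cycles. Averaging over the splittings shows that the expected relative entropy of the hidden values on $D$ is at most

$$\frac4{t-3}\ln\frac1{\pi_3(R)}.$$

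Under $\nu$, all four coins on $D$ reveal $y_v$ with probability $1/16$, independently of $(\omega,u,y)$. In that event the hidden value on $D$ is $u_D$, and its likelihood ratio is $\rho$. In the other events the relative entropy is nonnegative. Consequently

$$\mathbb E_\nu\ln\rho\le\frac{64}{t-3}\,ct\ln\frac1\lambda\le1536\,c\ln\frac1\varepsilon.$$

We also have $\mathbb E_\nu[1/\rho]\le1$ and $\max\{\ln\rho,0\}\le\ln\rho+1/\rho$. For small $\varepsilon$, Markov's inequality gives

$$\nu(\rho>1/\varepsilon)\le1536\,c+\frac1{\ln(1/\varepsilon)}\le0.02. \tag{7}$$

*(3) Most fibers are dense.* Let $\nu'$ be the law of the extended experiment conditioned on $(u_J,y_J)\in S\times T$. It gives $(\omega,u_J,y_J)$ the same distribution as $\nu$, so (7) holds for $\nu'$ too. Let $K$ be the factor of $K_{\tau_H}$ on $D$, and put

$$\delta=K\big(S(u_H)\mid y_D\big),\qquad\delta'=K\big(T(y_H)\mid u_D\big).$$

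Under $\nu'$, and given $(\omega,u_H,y_J)$, the threshold $\theta$ has density $\delta/\bar f$. If $\rho\le1/\varepsilon$, then $\theta<f(u_J)\le\bar f/\varepsilon$. Integrating over this range of $\theta$ gives $\nu'(\delta<\varepsilon^2,\ \rho\le1/\varepsilon)\le\varepsilon$. Hence $\nu'(\delta<\varepsilon^2)\le0.02+\varepsilon$. By symmetry the same bound holds for $\delta'$.

Now fix $\omega,\theta,\theta',u_H,y_H$, and suppose that one of the two fibers has measure less than $\varepsilon^3$. Put $\eta=K(S(u_H)\times T(y_H))$. Let $S'$ be the set of $u_D\in S(u_H)$ with $\delta'\ge\varepsilon^2$, and $T'$ the set of $y_D\in T(y_H)$ with $\delta\ge\varepsilon^2$. Both sets have measure at most $\eta/\varepsilon^2$, and one has measure less than $\varepsilon^3$. By (4),

$$K(S'\times T')\le(\varepsilon^3+\lambda)\,\eta/\varepsilon^2\le2\varepsilon\eta.$$

So the $\nu'$-probability that $\delta,\delta'\ge\varepsilon^2$ while $R_H$ fails is at most $2\varepsilon$. In total, $R_H$ fails with $\nu'$-probability at most $0.04+4\varepsilon\le0.1$. This proves (6).

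*(4) From three violations to seven.* Fix $S$ and $T$. The couplings $K_{\mathrm{id}}$ and $K_{\tau_H}$ have the same factors on $H$. On the other four cells, (4) shows that each gives a product of two fibers of measure at least $\varepsilon^3$ its uniform measure, up to a factor $1\pm\varepsilon^9$. Hence

$$K_{\mathrm{id}}(R_H)\ge(1-2\varepsilon^9)K_{\tau_H}(R_H). \tag{8}$$

We next show that the seven sets $R_H$ are almost disjoint under $K_{\mathrm{id}}$. Let distinct lines $H$ and $H'$ meet in $v$, and fix $(u_v,y_v)$ in the support of $K_{v,v}$. Take an involution $\tau$ of $J$ whose only fixed point is $v$. Since $K_\tau(S\times T)=0$, inequality (4) gives $\mu(S(u_v))\,\mu(T(y_v))\le\lambda^2$. By symmetry, suppose that $\mu(S(u_v))\le\lambda$. Then the set of $u_{H\setminus\{v\}}$ with $\mu(S(u_H))\ge\varepsilon^3$ has measure at most $\varepsilon^9$.

Condition further on $(u_{H'},y_{H'})$. As $H\setminus\{v\}$ is disjoint from $H'$, the conditional probability of $R_H$ is at most $\varepsilon^9$. By (4), the conditional probability of $R_{H'}$ is either zero or at least $\varepsilon^6/2$. Thus

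$$K_{\mathrm{id}}(R_H\cap R_{H'})\le2\varepsilon^3K_{\mathrm{id}}(R_{H'}).$$

The Bonferroni inequality now gives $K_{\mathrm{id}}(S\times T)\ge(1-12\varepsilon^3)\sum_HK_{\mathrm{id}}(R_H)$. Taking expectations and using (5), (6) and (8), we obtain

$$\pi_7(R)\ge(1-12\varepsilon^3)(1-2\varepsilon^9)\cdot7\cdot0.9\,\pi_3(R)\ge4\pi_3(R).\qquad\square$$

### 5.4 Extension complexity of the case studied

**Theorem 5** *For every sufficiently large $k\equiv6\pmod8$ there is an up-peak instance with two destination floors, $k$ crossing passengers and $n\le k^3$ such that $\operatorname{xc}(P)=2^{\Theta(k\log k)}$. In particular, no bound of the form $2^{o(k\log k)}n^{O(1)}$ holds for all arrival orders.*

*Proof* Take the instance of Sect. 5.1 with $t=k/2$, and put $\lambda=t^{-1/15}$. Theorem 1 gives the upper bound.

By (F3), $\Delta$ is a sum of $r\le\operatorname{xc}(P)+1$ nonnegative matrices of rank one, each with entries at most $n$. Decompose the two factors of such a matrix into their level sets. This writes it as a nonnegative combination of indicators of rectangles, with total weight at most $n$. Each of these rectangles $R$ lies in the support of $\Delta$, so $\pi_1(R)=0$ by Lemma 2. Lemmas 3 and 4 then give $4\pi_3(R)-\pi_7(R)\le4\lambda^{ct}$. Summing,

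$$4\,\mathbb E_{\pi_3}\Delta-\mathbb E_{\pi_7}\Delta\le4rn\lambda^{ct}. \tag{9}$$

Under every $\pi_\ell$ the wiring $y$ is uniform. It is proper when its pointers form a derangement, which happens with a probability $\kappa\ge t!/(3t^t)\ge\exp(-t)/3$. By Lemma 2, the left side of (9) equals $(8-6)\kappa$. Therefore

$$\operatorname{xc}(P)+1\ge\frac{\exp(-t)\,t^{ct/15}}{6n}=2^{\Omega(t\log t)}.\qquad\square$$

**Remark 4** Regard the pairs as blue edges between $E$ and $L$, and the quadruples as red edges $p_{vj}q_{vj}$. Inequality (3) holds for every perfect matching with exactly $t$ red edges. So the same proof shows that the polytope of these matchings, in a bipartite multigraph on $O(t^3)$ vertices, has extension complexity $2^{\Omega(t\log t)}$.

## 6 Concluding remarks and further research

In the uncapacitated up-peak case the number of feasible solutions is independent of the arrival order, while the size of the smallest linear formulation ranges from polynomial to exponential. Polynomial size is guaranteed when $k=O(\log n/\log\log n)$ and is impossible unless $k=O(\log n)$. One misplaced passenger can make $k$ equal to $n$. For some orders, every exact linear formulation is superpolynomially larger than the running time of the algorithm of Theorem 2 with polynomially bounded costs.

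Two questions remain. The first is to find a finer statistic of the arrival order that determines $\log\operatorname{xc}(P)$ up to a constant factor. The second concerns a fixed number of elevators, for which the bound of Remark 2 gives no information.
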